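# FINITE-FUEL GAMBLING WITH FORESIGHT

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A particle performs Brownian motion in $N$-space, $N\ge3$, from a point $x$ outside the unit ball. You are ruined if it ever lies in the shell $1-\epsilon\le|z|\le1$. To prevent this you may add to its path a right-continuous function of total variation at most $b$, and jumps across the shell are allowed. If you can see $\delta$ units of time into the future, how small can you make the probability of ruin?

Heath and Sudderth ([7], Example 2) solved this problem for the solid ball and no foresight, that is, for $\epsilon=1$ and $\delta=0$. Their answer is $|x|^{2-N}e^{-(N-2)b}$. We determine how far foresight can improve on it. For all $0<\epsilon\le1$ and $0\le\delta\le\infty$, the answer is $|x|^{2-N}\exp(-\Lambda\rho^{N-2}b)$, up to constant factors in front and in the exponent which depend only on $N$. Here

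$$\Lambda=\log^{3/2}\Big(2+\frac{\delta\wedge1}{\epsilon^2}\Big),\qquad \rho=1\vee\min\Big\{b,\Big(\frac{\log^+\delta}{\Lambda}\Big)^{1/(N-1)}\Big\}.\tag{1}$$

Thus no finite foresight gives more than exponential decay in the fuel, while unlimited foresight turns $b$ into $b^{N-1}$ for $b\geq1$. Against a thin shell, any fixed positive foresight multiplies the worth of the fuel by a factor of order $\log^{3/2}(1/\epsilon)$ as $\epsilon\to0$, and for $b\le1$ unlimited foresight does no better.

The closest earlier work concerns one dimension and a wall of thickness zero. Doherty and Miller [6] proved that the Brownian graph is $W^{1,\infty}$-removable, and avoidance of the graph by nearly constant functions is the subject of [2]. No novelty is claimed for that qualitative phenomenon. The opposite problem, of making a curve meet the path often, is studied in [1] and [3]. We know of no earlier work giving the order of the fuel required or its dependence on the foresight.

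The power $3/2$ is twice the matching exponent $3/4$ of Leighton and Shor [9]. The triangles of Section 5 go back to Shor [11]. The induction over scales in Section 4 uses ideas from [9], Ding and Wirth [5], and Otto, Palmieri and Wagner [10]. In those papers a curve moves through a fixed noise field. Here every curve carries its own local-time clock, and the clocks must be compared.

Section 2 states the main theorem and Section 3 compares clocks. Sections 4 and 5 find the price of a thin wall. Sections 6 and 7 prove the two halves of the main theorem, and Section 8 gives examples.

## 2. Gambling problems with foresight.

Let $B$ be Brownian motion in $R^N$ with its usual filtration $\{\mathcal F_t\}$, starting at $z$ under $P_z$. A *control with fuel $b$ and foresight $\delta$* is a right-continuous process $f$ such that $f_0=0$, the total variation of $f$ is at most $b$, and $f_t$ is $\mathcal F_{t+\delta}$-measurable for each $t$. Let

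$$\Psi=\inf_f P_x\big[\,1-\epsilon\le|B_t+f_t|\le1\text{ for some }t\,\big].$$

Clearly $\Psi$ is nonincreasing in $\delta$. The letters $c$ and $C$ denote positive constants which depend only on $N$ and may change from line to line.

**Theorem 1:** Let $N\ge3$, $|x|>1$, $b>0$, $0<\epsilon\le1$ and $0\le\delta\le\infty$. With $\Lambda$ and $\rho$ as in (1),

$$c\,|x|^{2-N}\exp(-C\Lambda\rho^{N-2}b)\ \le\ \Psi\ \le\ C\,|x|^{2-N}\exp(-c\Lambda\rho^{N-2}b).$$

It is convenient to move the wall rather than the particle. Fix a closed set $K$ and a *clearance* $\eta>0$. A *passage* from $z$ to $z'$ on $[s,t]$ consists of times $s=t_0<\dots<t_m=t$ and positions $z_1,\dots,z_m$ such that

$$\operatorname{dist}(B_r-z_i,K)>\eta\quad\text{for }r\in[t_{i-1},t_i].$$

Its cost is the length of the polygon $z,z_1,\dots,z_m,z'$. Let $D_{s,t}(z,z')$ be the infimum of the costs, and let $D_{s,s}(z,z')=|z-z'|$. The defining condition is open, so countably many passages suffice. Hence $D$ is measurable, and nearly optimal passages can be chosen measurably.

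We use three elementary facts.

(i) $D_{s,t}(z,z')$ is at least $|z-z'|$, is 1-Lipschitz in each of $z$ and $z'$, and increases with the interval.

(ii) For $s\le r\le t$, $\;D_{s,t}(z,z')=\min_{z''}\{D_{s,r}(z,z'')+D_{r,t}(z'',z')\}$.

(iii) If $\gamma$ is right-continuous and $\operatorname{dist}(B-\gamma,K)\ge2\eta$ on $[s,t]$, then $D_{s,t}(\gamma_s,\gamma_s)$ is at most twice the variation of $\gamma$ on $[s,t]$.

For (iii), sample $\gamma$ whenever it has moved by $\eta/2$, and return to $\gamma_s$ at the end.

## 3. Clocks.

Two walls will be used. The *flat wall* is $K=\{0\}$ in dimension one, and for it we set $u(z)=|z|$. The *round wall* is a sphere $K=\{|z|=r_0\}$ with $\frac12\le r_0\le1$ and $N\ge3$. For it we set

$$w(z)=1\wedge(r_0/|z|)^{N-2},\qquad\kappa=(N-2)/r_0,\qquad u=-w/\kappa .$$

Then $w(z)$ is the probability of hitting $K$ from $z$, and $\log w$ is $\kappa$-Lipschitz. For both walls $u$ is 1-Lipschitz. All estimates in Sections 3–5 are uniform in the starting point of $B$.

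For an adapted right-continuous step process $\gamma$, Tanaka's formula gives

$$u(B_t-\gamma_t)=u(B_0-\gamma_0)+\int_0^t\nabla u(B-\gamma)\,dB+L_t+J_t .$$

Here $J$ is a jump process whose variation is at most that of $\gamma$. The *clock* $L=L^\gamma$ is continuous and nondecreasing, and it grows only when $B-\gamma\in K$.

A *profile* is a nonrandom right-continuous function $\phi$ on $[0,\infty)$ with finitely many steps. Switching position when the clock reaches the steps of $\phi$ produces a process with $\gamma_t=\phi(L_t)$. Its clock is written $L^\phi$. (Curves driven by their own local time are familiar from skew Brownian flows [4].) More generally, $\gamma$ *follows $\phi$ with slack $d$* if for each $t$ we have $\gamma_t=\phi(v)$ for some $v$ with $|v-L^\gamma_t|\le d$.

The *line from $y$ to $y'$ of duration $\ell$* is the profile

$$\phi(v)=y+(y'-y)\min\{1,(\lfloor mv/\ell\rfloor+1)/m\},\qquad m=\lceil\ell/|y'-y|\rceil .$$

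It is the constant $y'$ if $\ell=0$ or $y=y'$. Its $L^1$ distance from the exact linear interpolation is at most $|y'-y|^2$. When $\ell>0$, it takes the value $y'$ already before $\ell$.

**Lemma 1:** Let $\phi,\psi$ be profiles, and let $\gamma,\gamma'$ be adapted step processes with clocks $L,L'$. Suppose all four have variation at most $h$ and take values in one set of diameter $h$. Let $\ell\le\infty$, $a=\int_0^\ell|\phi-\psi|<\infty$, $d\ge0$ and $k\ge1$. Outside an event of probability $3e^{-k}$, if $\gamma,\gamma'$ follow $\phi,\psi$ with slack $d$, then

$$|L_t-L'_t|\le C\big(\sqrt{(a+hd)k}+hk\big)\quad\text{whenever }L_t\le\ell .$$

**Proof:** Let $U=u(B-\gamma)-u(B-\gamma')$ and let $Z$ be its stochastic integral part. Then $|U|\le|\gamma-\gamma'|\le h$ and

$$|L'-L-Z|\le4h.\tag{2}$$

Itô's formula for $U^2$ gives

$$\langle Z\rangle_t=-2\int_0^tU\,dZ-2\int_0^tU\,(dL-dL')+O(h^2).\tag{3}$$

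Let $\Delta_t=\sup_{r\le t}|L_r-L'_r|$. For $r\le t$, the points $\gamma_r$ and $\gamma'_r$ are values of $\phi$ and $\psi$ at arguments within $d+\Delta_t$ of $L_r$. The oscillation of either profile over $[v-e,v+e]$ has integral at most $2eh$ with respect to $v$. Therefore

$$\Big|\int_0^t|\gamma-\gamma'|\,dL-\int_0^{L_t}|\phi-\psi|\Big|\le Ch(d+\Delta_t),\tag{4}$$

and the same holds with $L'$ in place of $L$.

A continuous local martingale $Y$ starting at 0 satisfies $Y\le\frac\theta2\langle Y\rangle+k/\theta$ at all times, outside an event of probability $e^{-k}$. Apply this to $Y=-2\int U\,dZ$ with $\theta=1/(4h^2)$, to get $Y\le\frac12\langle Z\rangle+4h^2k$. By (3) and (4),

$$\langle Z\rangle_t\le C(a+hd+h\Delta_t+h^2k)\quad\text{whenever }L_t\le\ell .$$

Apply it next to $\pm Z$ and use (2):

$$\Delta_t\le4h+C\theta(a+hd+h\Delta_t+h^2k)+k/\theta .$$

Now take $\theta=\min\{1/(2Ch),\sqrt{k/(a+hd)}\}$. □

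For the flat wall this estimate can be reversed.

**Lemma 2:** For the flat wall, let $\phi,\psi,h,a$ be as in Lemma 1 with $\ell<\infty$. Let $\tau$ be the time at which $L^\phi$ reaches $\ell$. If $a/h^2$ exceeds a suitable absolute constant, then $P[L^\psi_\tau\ge\ell+c\sqrt a\,]\ge c$.

**Proof:** By recurrence $\tau$ is finite. By Lemma 1 and (2), both $\Delta_\tau$ and $\sup_{t\le\tau}|Z_t|$ have $L^4$ norm at most $C\sqrt a$. In particular $EZ_\tau=0$.

For the flat wall, $U=-|\gamma-\gamma'|$ almost everywhere for $dL$, and $U=|\gamma-\gamma'|$ almost everywhere for $dL'$. So (3) and (4) give

$$EZ_\tau^2\ge2a-Ch\sqrt a-Ch^2\ge a .$$

By Hölder's inequality, $EZ_\tau^+=\frac12E|Z_\tau|\ge c\sqrt a$. The Paley–Zygmund inequality and (2) complete the proof. □

## 4. How much fuel does a thin wall require?

**Theorem 2:** Consider either wall, with clearance $\eta$. Let $\sigma$ be the time at which the clock of the constant profile 0 reaches $\ell>0$. If $M\ge C\log^{3/2}(2+\ell/\eta)$, then

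$$P\big[\sigma<\infty,\ D_{0,\sigma}(0,0)<\ell/(8M)\big]\le2\exp(-M^{2/3}/8).$$

**Proof:** Put $s=M^{-1/3}$, which we may suppose small, and $g(p)=\frac12\sqrt{1+|p|^2}$. Given $h>0$, $\alpha\ge0$ and points $y,y'$, let $L$ be the clock of the line from $y$ to $y'$ of duration $Mh$. Define

$$R(t)=\sup\Big\{h\,g\Big(\frac{z'-z}h\Big)-h\alpha-\Big(h-\frac{L_r}M\Big)^+-D_{0,r}(z,z')\Big\}^+,\tag{5}$$

where the supremum is over $r\le t$, $|z-y|\le sh$ and $|z'-y'|\le sh$. Let $H(h,\alpha)$ be the assertion that

$$E\exp\big(R(\infty)/(s^2h)\big)\le2\quad\text{for all }y,y'\text{ and all starting points.}$$

Since $g(p)\le\frac12+\frac12|p|$, property (i) shows that a term in (5) can be positive only if

$$D_{0,r}(z,z')<h\quad\text{and}\quad L_r>Mh/2.\tag{6}$$

In that case $|y-y'|<3h$, and a passage of cost less than $h$ stays within $5h$ of every point of the line. If $5h\le\eta$, this forces $L_r=0$, contrary to (6). So $H(h,0)$ holds when $5h\le\eta$.

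We claim that $H(h,\alpha)$ implies $H(2h,\alpha+As^2)$ for a constant $A$ depending only on $N$. Fix $y,y'$ with $|y-y'|<6h$. Let $L$ be the clock of the line of duration $2Mh$, and let $\tau,\tau'$ be the times at which it reaches $Mh$ and $2Mh$. By (6) and (i), only terms with $\tau\le r\le\tau'$ matter. We therefore work on $[\tau<\infty]$.

Take a positive term, and split $D_{0,r}(z,z')$ at time $\tau$ through a point $z''$ as in (ii). Choose points $y_0,y_1,y_2$ of the lattice $(sh/\sqrt N)Z^N$ within $sh$ of $z,z'',z'$ respectively, and put

$$j=1+\frac{|y_1-(y+y')/2|}{sh}.$$

Then $y_0$ and $y_2$ are within $3sh$ of $y$ and $y'$, and $|y_1-y|\le5h$. Among the lattice triples with these properties, at most $Cm^N$ have $j\le m$.

The vectors $p_1=(z''-z)/h$ and $p_2=(z'-z'')/h$ have length at most 2, and $|p_1-p_2|\ge2(j-4)s$. Since $g$ is uniformly convex on bounded sets,

$$g(p_1)+g(p_2)-2g\big(\tfrac12(p_1+p_2)\big)\ge s^2(cj^2-C).$$

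Let $L^1$ be the clock of the line from $y_0$ to $y_1$ of duration $Mh$. Let $L^2$ be that of the line from $y_1$ to $y_2$ of the same duration, started at time $\tau$. Let $R_1$ and $R_2$ be the corresponding quantities (5), with $R_1$ evaluated at $\tau$ and $R_2$ at $\infty$. Put

$$\Delta_1=|L^1_\tau-Mh|,\qquad\Delta_2=\sup_{\tau\le r\le\tau'}|L^2_r-(L_r-Mh)| .$$

Our positive term is then at most

$$R_1+R_2+(\Delta_1+\Delta_2)/M-s^2h\,(cj^2-C+2A).\tag{7}$$

Now fix a lattice triple. As $R_1$ is $\mathcal F_\tau$-measurable, the strong Markov property gives $E\exp((R_1+R_2)/(s^2h))\le4$.

Each short line has $L^1$ distance at most $Cjsh\cdot Mh=Cjh^2/s^2$ from the corresponding half of the long line. By Lemma 1, outside an event of probability $3e^{-k}$,

$$d_i:=\frac{\Delta_i}{Ms^2h}\le C(\sqrt{jk}+sk)\le Cj+k/4 .$$

Hence $Ee^{2d_i}\le Ce^{Cj}$.

Divide (7) by $2s^2h$, exponentiate, sum over the triples, and use Hölder's inequality. The expectation in $H(2h,\alpha+As^2)$ is at most

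$$1+Ce^{-A}\sum_{m\ge1}m^Ne^{Cm-cm^2}.$$

This is at most 2 for large $A$, which proves the claim.

Finally take $h=\ell/M$. This scale is reached from one below $\eta/5$ in at most $C\log(2+\ell/\eta)$ doublings. By the hypothesis on $M$, $H(h,\alpha)$ holds with $\alpha\le\frac14$. Taking $y=y'=z=z'=0$ and $r=\sigma$ in (5) gives $D_{0,\sigma}(0,0)\ge h/4-R(\infty)$. Markov's inequality finishes the proof. □

## 5. Passing a flat wall.

**Theorem 3:** For the flat wall with clearance $\eta\le\sqrt t$,

$$E\,D_{0,t}(0,0)\le C\sqrt t\,\log^{-3/2}(2+\sqrt t/\eta).$$

The construction carries out the same short plans in two different orders and keeps the order which lasts longer. Both orders have the same fuel allowance, so the extra time is free.

Let $F\ge1$, let $h,M>0$, and let $n\ge2$ be an integer. Put $\beta=M/n$. For a multiple $p$ of $1/n$ in $[-1,1]$, let $\phi_p$ be the line from 0 to $ph$ of duration $\ell_p=Mh(1-p^2)$. A *plan* for $p$ is a finite stopping time $T$ such that, from every starting point,

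$$D_{0,T}(0,ph)\le Fh,\qquad X:=\frac{L^{\phi_p}_T-\ell_p}{h\sqrt\beta}\le1,\qquad Ee^{-X}\le1 .$$

For $p=\pm1$ we always use $T=0$. Call $(h,n,M)$ *attainable* if every such $p$ has a plan.

**Lemma 3:** There are absolute constants $\mu\in(0,1)$, $\beta_0\ge1$ and an even integer $\lambda$ with the following property. If $(h,n,M)$ is attainable, $\beta\ge\beta_0$ and $M\le\mu^2n^3$, then $(\lambda h,n',M+\mu\sqrt\beta)$ is attainable, with the same $F$, for $n'=n$ and for $n'=2n$.

**Proof:** The constants $c,C$ in this proof do not depend on $\mu,\beta_0,\lambda$. Put $H=\lambda h$, $M'=M+\mu\sqrt\beta$ and $\omega=H\sqrt\beta$. The new normalizing factor $\omega'=H\sqrt{M'/n'}$ lies between $\omega/2$ and $2\omega$.

Fix a multiple $p$ of $1/n'$ with $|p|<1$. Choose $q\in\{1/n,1/(2n)\}$ so that $p\pm q$ are multiples of $1/n$. Place $\lambda/2$ copies of $\phi_{p+q}$ and $\lambda/2$ copies of $\phi_{p-q}$ end to end. Let $\pi_1$ be the profile in which the two kinds alternate, and $\pi_2$ the one in which all copies of $\phi_{p+q}$ come first. Both end at $pH$, after duration $\bar\ell=MH(1-p^2-q^2)$.

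Let $\psi$ be the line from 0 to $pH$ of duration $\ell=M'H(1-p^2)$. Since $M/n^2\le\mu\sqrt\beta$,

$$0\le\ell-\bar\ell\le2\mu\omega .$$

Before discretization, $\pi_2$ and its chord bound a triangle of area

$$a=\tfrac14MH^2q(1+p^2-q^2)\in\big[\tfrac3{32}\omega^2,\tfrac12\omega^2\big].$$

For $\pi_1$ there are $\lambda/2$ similar triangles, of total area $2a/\lambda$. Discretization and the change from $\bar\ell$ to $\ell$ contribute at most $C\omega H=C\omega^2/\sqrt\beta$. So

$$\|\pi_1-\psi\|_1\le\omega^2/\lambda+C\omega H,\qquad\|\pi_2-\psi\|_1\ge a-C\omega H.\tag{8}$$

For $i=1,2$, carry out the old plans, suitably translated, in the order of $\pi_i$. Let $T_i$ be the finishing time. By (ii), $D_{0,T_i}(0,pH)\le FH$. Let $\gamma_i$ be the process which follows the appropriate line during each plan and equals $pH$ from time $T_i$ on. Its variation is at most $H$.

The successive variables $X_1,\dots,X_\lambda$ satisfy $E\exp(-\sum X_j)\le1$ by the strong Markov property. So for $k\ge1$, outside an event of probability $e^{-k}$, we have $\sum X_j\ge-k$ and hence $\sum|X_j|\le2\lambda+k$. Then $\gamma_i$ follows $\pi_i$ with slack $4\omega k$, and

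$$L^{\gamma_i}_{T_i}\ge\bar\ell-\omega k/\lambda .$$

Use Lemma 1 and (8) to compare $L^{\gamma_1}$ with $L^\psi$, and $L^{\gamma_2}$ with $L^{\pi_2}$. With $\vartheta=C(\mu+\lambda^{-1/2}+\beta_0^{-1/4})$, the result is

$$P[L^\psi_{T_1}<\ell-\vartheta\omega k]\le4e^{-k},\qquad P[L^{\pi_2}_{T_2}<\ell-\vartheta\omega k]\le4e^{-k}.\tag{9}$$

Suppose $\ell-\omega\le\ell^*\le\ell$. The profiles $\pi_2$ and $\psi$ agree after $\ell$. So for large $\beta_0$, (8) gives $\ell^*>0$ and $\int_0^{\ell^*}|\pi_2-\psi|\ge\omega^2/16$. Let $\tau$ be the time at which $L^{\pi_2}$ reaches $\ell^*$. By Lemma 2 there is an absolute $c_1\le1$ such that

$$P[L^\psi_\tau\ge\ell^*+c_1\omega]\ge c_1 .$$

Fix $k_0$ with $4e^{-k_0}\le c_1/2$, require $\vartheta k_0\le c_1/2$, and take $\ell^*=\ell-\vartheta\omega k_0$. By (9), $P[\tau>T_2]\le c_1/2$. Hence

$$P[L^\psi_{T_2}\ge\ell+c_1\omega/2]\ge c_1/2.\tag{10}$$

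Let $T$ be the earlier of $T_1\vee T_2$ and the time at which $L^\psi$ reaches $\ell+\omega'$. On every path $T\le T_1$ or $T\le T_2$, so $D_{0,T}(0,pH)\le FH$. The new variable $X$ is at most 1. By (9) and (10),

$$P[X<-2\vartheta k]\le4e^{-k}\quad(k\ge1),\qquad P[X\ge c_1/4]\ge c_1/2 .$$

Thus, for small $\vartheta$,

$$Ee^{-X}\le1+C\vartheta-\tfrac12c_1(1-e^{-c_1/4})\le1 .$$

Choose $\mu$, $\lambda$ and $\beta_0$ to make $\vartheta$ this small. □

**Proof of Theorem 3:** By scaling, take $t=1$. Starting from a large absolute constant $M_0$, let $n_i$ be the least power of 2 with $\mu^2n_i^3\ge M_i$, and put

$$M_{i+1}=M_i+\mu\sqrt{M_i/n_i},\qquad h_i=\lambda^i\eta .$$

Then $M_i/n_i\ge cM_i^{2/3}\ge\beta_0$. Also $M_{i+1}\le2M_i$, so $n_{i+1}\in\{n_i,2n_i\}$. Finally $M_{i+1}^{2/3}-M_i^{2/3}\ge c$, so $M_i\ge c(1+i)^{3/2}$.

We check that $(\eta,n_0,M_0)$ is attainable for an absolute $F$. Keep the wall at $4\eta$ until $B$ reaches $2\eta$, then at $-4\eta$ until $B$ reaches $-2\eta$, and so on, beginning on the side farther from $B_0$. Stop at the $m$th switch or when $X$ reaches 1, whichever comes first. The cost is at most $(8m+9)\eta$.

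The line $\phi_p$ has boundedly many steps, all in $[-\eta,\eta]$. During each crossing of $[-2\eta,2\eta]$, the conditional probability of completing the current step is bounded below. So $P[X=1]\to1$ as $m\to\infty$, uniformly in the starting point. Since $X$ is bounded below, a fixed large $m$ gives a plan.

By Lemma 3, every $(h_i,n_i,M_i)$ is attainable. For $p=0$ the clock $L$ is the local time at 0, and $EL_1\le1$. The plan satisfies $L_T\le2M_ih_i$ and, by Jensen's inequality, $EL_T\ge M_ih_i$. Repeat it until time 1 is reached, say $\nu$ times. Wald's argument gives $M_ih_i\,E\nu\le1+2M_ih_i$. Hence

$$ED_{0,1}(0,0)\le Fh_i\,E\nu\le F/M_i+2Fh_i .$$

Take the largest $i$ with $h_i\le\sqrt\eta$. □

## 6. The lower bound for ruin.

In this section $K$ is the round wall of radius $1-\epsilon/2$, and $\eta=\epsilon/4$. If the control $f$ escapes ruin, then (iii) applies to $\gamma=-f$ on every interval.

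The first lemma exploits the limit on foresight. After a pause of length $\delta$, an earlier position of the gambler is known and can be attacked afresh.

**Lemma 4:** Let $0<\delta<\infty$ and $a,v>0$. Let $\sigma$ be a stopping time, and let $S$ be the event $[\sigma<\infty,\ D_{0,\sigma}(0,0)\ge2v]$. Suppose

$$E_z\big[w(B_{\sigma+\delta})\,e^{a1_S};\ \sigma<\infty\big]\ge1\quad\text{for all }z\in K.\tag{11}$$

Then $\Psi\ge w(x)\exp(-\kappa b-a(1+b/v))$.

**Proof:** Fix a control and put $\sigma_0=\tau_0=0$. Given finite $\sigma_i$ and $\tau_i$, let $y_i=\gamma(\sigma_i)$, which is $\mathcal F_{\tau_i}$-measurable. After $\tau_i$, wait until $B-y_i$ hits $K$, and then apply the rule $\sigma$ to $B-y_i$. Call the finishing time $\sigma_{i+1}$, and put $\tau_{i+1}=\sigma_{i+1}+\delta$.

Let $\nu_m$ be the number of the first $m$ trials in which $S$ occurs. By (iii), an unruined gambler spends at least $v$ on $[\sigma_i,\sigma_{i+1}]$ in each such trial. So ruin occurs if $\nu_m$ reaches $\lfloor b/v\rfloor+1$.

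Set

$$Y_m=1_{[\tau_m<\infty]}\,w(B_{\tau_m}-y_m)\exp\Big(\kappa\sum_{i<m}|y_{i+1}-y_i|+a\nu_m\Big).$$

We have $w(z-y_{m+1})e^{\kappa|y_{m+1}-y_m|}\ge w(z-y_m)$, and $w$ is the hitting probability of $K$. Together with (11), this shows that $Y$ is a submartingale.

Stop it when $\nu_m$ reaches $\lfloor b/v\rfloor+1$. The stopped process starts at $w(x)$ and is bounded by $\exp(\kappa b+a(1+b/v))$. If it is never stopped it tends to 0, because $B$ is transient and $|y_m|\le b$. The lemma follows. □

The second lemma makes no use of a limit on foresight.

**Lemma 5:** Let $\delta\ge1$, $v>0$ and $r=1\vee v$. There is a stopping time $\sigma$, with $|B_\sigma|=4r$ when $\sigma<\infty$, such that for $z\in K$

$$P_z[\sigma<\infty,\ D_{0,\sigma}(0,0)\ge2v]\ge c\exp(-C\Lambda r^{N-2}v).$$

**Proof:** Wait until $|B|=4r$. A *cycle* runs from radius $4r$ to radius $8r$ and back. A *round* consists of $\lceil r^{N-2}\rceil$ cycles. Let $\sigma$ be the end of round $m$, where $m$ is chosen below. Each return from radius $8r$ has probability exactly $2^{2-N}$. So conditioning on $[\sigma<\infty]$ does not change the conditional law, given the past, of the outward part of a cycle.

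Fix $|y|\le2r$. The outward part of a cycle hits $K+y$ with probability at least $cr^{2-N}$. From there, the clock of the constant profile $y$ reaches 1 before $|B-y|=2$ with probability at least $c$. Apply Theorem 2 with $\ell=1$ and with $M$ a large constant multiple of $\Lambda$, and put $h=1/(8M)$. Call a round *costly at $y$* if $D(y,y)\ge h$ over that round. It follows that, given the earlier rounds and $[\sigma<\infty]$, each round is costly at $y$ with probability at least some $c_2>0$.

Suppose $D_{0,\sigma}(0,0)<2v$. By (i) and (ii), there are points $z_0=0,z_1,\dots,z_m=0$ such that the costs $d_i=D(z_{i-1},z_i)$ over the successive rounds have sum less than $2v$. In particular $|z_i|\le v$.

Put $y_1=0$. Put $y_{i+1}=y_i$ if $|y_i-z_i|\le h/4$, and otherwise let $y_{i+1}$ be a point of the lattice $(h/(8\sqrt N))Z^N$ nearest to $z_i$. Then

$$|y_i-z_{i-1}|\le h/4,\qquad|y_i|\le2r,\qquad\sum|y_{i+1}-y_i|\le4v .$$

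If round $i$ is costly at $y_i$, then $h\le h/2+2d_i$. So this happens for at most $k=\lceil8v/h\rceil$ rounds.

The sequence $(y_i)$ makes at most $4Nk$ unit lattice steps in all. Take $m=Ak$ for an integer $A\ge2$. The number of ways to choose such a sequence together with a set of $k$ rounds is at most

$$\binom{m+4Nk}{4Nk}(2N+1)^{4Nk}\binom mk\le e^{Ck\log A}.$$

For each choice, the conditional probability that no round $i$ outside the set is costly at $y_i$ is at most $(1-c_2)^{m-k}$. For large $A$, therefore, $D_{0,\sigma}(0,0)\ge2v$ with conditional probability at least $\frac12$.

Finally, $P_z[\sigma<\infty]\ge\exp(-Cmr^{N-2})$ and $m\le C(1+\Lambda v)$. This gives the stated bound, since $r=1$ when $v\le1$. □

**Proof of the lower bound in Theorem 1:** Note that $w(x)\ge c|x|^{2-N}$, $\kappa\le2N$ and $\Lambda\ge c$.

Suppose first that $\delta\le1$, so that $\rho=1$. Replacing $\delta$ by $\delta\vee\epsilon^2$ changes $\Lambda$ by a bounded factor and does not increase $\Psi$, so assume $\delta\ge\epsilon^2$. Take $\sigma$ from Theorem 2, with $\ell=\sqrt\delta$ and with $M$ a large constant multiple of $\Lambda$. Put $v=\ell/(16M)$.

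Since $w(B)e^{\kappa L}$ is a local martingale, $P_z[\sigma<\infty]=e^{-\kappa\ell}\ge e^{-2N}$ for $z\in K$. Theorem 2 then gives $P_z[S\mid\sigma<\infty]\ge\frac12$. As $B_\sigma\in K$, Jensen's inequality gives $E[w(B_{\sigma+\delta})\mid\mathcal F_\sigma]\ge e^{-\kappa\sqrt N\ell}$. The left side of (11) is therefore at least

$$e^{-C\ell}\cdot\tfrac12(1+e^a)\ge e^{-C\ell+a/2}.$$

Lemma 4 applies with $a$ a constant multiple of $\ell$, and yields $\Psi\ge c\,w(x)e^{-C\Lambda b}$.

Now suppose $\delta>1$, and put $v_*=1\vee(\log\delta/\Lambda)^{1/(N-1)}$. If $b\le v_*$, then $\rho=1\vee b$. Wait for $B$ to hit $K$ and apply Lemma 5 with $v=2b$. By (iii), the event in that lemma ruins every control, which gives the required bound.

If $b>v_*$, then $\delta$ is finite, $\rho=v_*$ and $\log\delta\le\Lambda\rho^{N-1}$. Take $\sigma$ from Lemma 5 with $v=\rho$. Then

$$E[w(B_{\sigma+\delta})\mid\mathcal F_\sigma]\ge c(\rho+\sqrt\delta)^{2-N}\ge\exp(-C\Lambda\rho^{N-1}).$$

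So (11) holds with $a=C\Lambda\rho^{N-1}$, and Lemma 4 gives $\Psi\ge w(x)\exp(-C\Lambda\rho^{N-2}b)$. □

## 7. The upper bound for ruin.

If $\delta<\epsilon^2$, then $\rho=1$ and $\Lambda\le C$. The strategies of [7], which avoid the whole ball, give $\Psi\le|x|^{2-N}e^{-(N-2)b}$, and this is enough. Assume from now on that $\delta\ge\epsilon^2$, and put

$$Q=\sqrt{\delta\wedge1}/\epsilon\ge1,\qquad t=\epsilon^2Q^{1/2}.$$

Then $t\le\delta\wedge1$, $\epsilon\le1/Q$ and $\epsilon\le\sqrt t\le Q^{-3/4}$. In particular $\Lambda^2\sqrt t\le C$.

Let $K$ be the unit sphere, let $\eta=\epsilon$, and let $G=\{z:\operatorname{dist}(z,K)\le\epsilon\}$. For $s\ge0$, consider the copies $G+y$ with $y\in20Z^N$ and $|y|\le s$.

An *episode* begins as soon as $B$ is in one of the copies and no episode is in progress. It ends when time $t$ has elapsed or $B$ has moved distance 10, whichever comes first. Thus it meets only one copy $G+y$, and its *cost* is $D(y,y)$ over the episode. Let $\Xi_s$ be the total cost of all episodes.

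**Lemma 6:** For all $z$ and $s$, $\;E_z\exp\big(c\Lambda\,\Xi_s/(1+s)^2\big)\le2$.

**Proof:** Consider an episode starting at time 0 from $z\in G$. Write $z=|z|e$ with $|e|=1$, and put

$$Y=(B-z)\cdot e,\qquad\zeta=4+\sup_{r\le t}|B_r-z|/\sqrt t .$$

The constant position $-\sqrt t\,\zeta e$ is a passage, so the cost $\xi$ of the episode is at most $2\sqrt t\,\zeta$.

Consider also the flat wall for $Y$ on $[0,t]$, with clearance $3\epsilon$. Comparison with a constant position shows that its nearly optimal passages from 0 to 0 use only positions $g$ with $|g|\le\sqrt t\,\zeta$. Suppose $\zeta\le Q^{1/4}/8$. Then $3\epsilon\le\sqrt t$ and $|z|+Y-g\ge\frac12$, and so

$$\big||B-ge|-(|z|+Y-g)\big|\le t\zeta^2\le\epsilon .$$

Since $|Y-g|>3\epsilon$ and $||z|-1|\le\epsilon$, the positions $ge$ form a passage for $K$. Theorem 3 now gives

$$E\xi\le C\sqrt t/\Lambda+E[2\sqrt t\,\zeta;\ \zeta>Q^{1/4}/8]\le C\sqrt t/\Lambda .$$

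The variable $\zeta$ has Gaussian tails. So for $0\le\theta\le\Lambda$,

$$E(e^{\theta\xi}-1)\le\theta E\xi+C\theta^2t\le C\theta\sqrt t/\Lambda.\tag{12}$$

With probability at least $c$, the episode lasts the full time $t$ and $Y_t\ge3\sqrt t$. Then $|B_t|\ge1+\epsilon+\sqrt t$, and $B$ never returns to $G$ with probability at least $\sqrt t/3$. So from an arbitrary point $z$, the expected number of episodes is at most

$$Ct^{-1/2}\sum_y(1+|z-y|)^{2-N}\le C(1+s)^2/\sqrt t .$$

Take $\theta=c\Lambda/(1+s)^2$, and put $a_i=e^{\theta\xi_i}-1$, where $\xi_i$ is the cost of episode $i$. By (12), $E_z\sum a_i\le\frac12$ for every $z$.

We finish by Khasminskii's argument [8]. Let $V_m=\sup_zE_z\prod_{i\le m}(1+a_i)$. The identity

$$\prod_{i\le m}(1+a_i)=1+\sum_{i\le m}a_i\prod_{i<j\le m}(1+a_j)$$

and the strong Markov property give $V_m\le1+\frac12V_{m-1}$. Hence $V_m\le2$ for all $m$. □

**Lemma 7:** Let $\Phi^y=\sup_rD_{0,r}(y,y)$. For $v\ge1$ and all $z$,

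$$P_z[\Phi^0>v]\le2\exp(-c\Lambda v^{N-1}).$$

**Proof:** Take $s=v/4$. Outside the episodes at $y$, the path avoids $G+y$. Also, a passage over an episode remains one over a slightly longer interval. Hence $\sum_y\Phi^y\le\Xi_s$.

If $\Phi^0>v$, then (i) gives $\Phi^y>v/2$ for each of the centres $y$, and there are at least $cv^N$ of them. So $\Xi_s\ge cv^{N+1}$. Apply Lemma 6. □

**Proof of the upper bound in Theorem 1:** Take $s=0$. Each episode lasts at most $\delta$, so the gambler sees all of it when it begins. During episode $i$, let $-f$ run through a passage whose cost is within $2^{-i-1}b$ of the infimum. Between episodes let $f=0$. Stop moving if a jump would exceed the fuel. To arrange that $f_0=0$, keep $f=0$ until $B$ has moved by $(|x|-1)/2$; this adds no variation.

This control escapes ruin whenever $\Xi_0\le b/2$. The probability of hitting $G$ is at most $(2/|x|)^{N-2}$, so Lemma 6 gives

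$$\Psi\le C|x|^{2-N}e^{-c\Lambda b}.$$

This proves the bound when $\rho$ is at most any fixed constant.

It remains to treat large $\rho$. Then $\rho\le b$ and $\Lambda\rho^{N-1}\le\log\delta$, so $\delta$ is large too. If $\delta=\infty$, replace it by a finite value giving the same $\rho$. Use the same control, but with episodes which begin in $G$ and last exactly $\delta$. Write $\xi$ for the cost of one episode and $\Xi$ for the total.

Put $\theta=c_3\Lambda\rho^{N-2}$ with $c_3\le\frac12$ small. By Lemma 7, $P_z[\xi>v]\le2e^{-4\theta v}$ for $v\ge\rho/4$. Therefore

$$E_ze^{2\theta\xi}\le3e^{\theta\rho/2}\le3\delta^{1/4}.$$

The probability that an episode is followed by another is at most $C\delta^{-1/2}$. By the Schwarz inequality,

$$E_z[e^{\theta\xi};\ \text{another episode follows}]\le C\delta^{-1/8}\le\tfrac12 .$$

Summing over the number of episodes gives $E_ze^{\theta\Xi}\le4e^{\theta\rho/4}$ for $z\in G$. Since $\rho\le b$,

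$$\Psi\le P_x[\Xi>b/2]\le C|x|^{2-N}e^{-\theta b/4}.\qquad\square$$

## 8. Examples.

**Example 1.** Take $\epsilon=1$, the solid ball of [7]. For $3\le\delta<\infty$ and $b\ge(\log\delta)^{1/(N-1)}$, the exponent in Theorem 1 has order

$$b\,(\log\delta)^{(N-2)/(N-1)}.$$

In three dimensions, then, multiplying the decay rate of [7] by a large factor $m$ requires $\log\delta$ of order $m^2$. For $\delta=\infty$ and $b\ge1$, the exponent has order $b^{N-1}$.

**Example 2.** Fix $x$ and a sufficiently small positive ruin probability, and let $\epsilon\to0$. If $\delta\le\epsilon^2$, the fuel needed to attain that probability is of order 1, as for the solid ball. If $\delta\ge\epsilon^a$ for a fixed $a<2$, it is of order $\log^{-3/2}(1/\epsilon)$, even when $\delta=\infty$. It follows that for the unit sphere itself the infimum of the ruin probabilities is zero, for every $b>0$ and $\delta>0$.

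The proofs determine these exponents only up to constant factors. They do not identify the best constants.
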